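\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\pa{\partial}
\def\eps{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Clarke-Ledyaev inequality\\ by exact penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the primal and the subdifferential Clarke-Ledyaev inequalities of Hamamdjiev, Ivanov and Zlateva. One Ekeland-type step, applied to the exponential of the function, produces an exact local minimum of the function plus a convex penalty. One use of the fuzzy sum rule then gives the required subgradient. The function need not be bounded below, and no subdifferential on a product space is involved.
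\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this note is to reduce the multidirectional mean value inequality of Clarke and Ledyaev to one variational step followed by one application of the sum rule.

For lower semicontinuous functions the inequality was first proved in \cite{CL}, in Hilbert space. It was carried over to smooth Banach spaces in \cite{Zhu}, and to abstract subdifferentials in \cite{ACL} and \cite{HI}. Traditionally the function is assumed to be bounded below. Ledyaev and Zhu \cite{LZ} removed this assumption by means of approximate trajectories of differential inclusions. The work closest to this note is that of Hamamdjiev, Ivanov and Zlateva \cite{HIZ}, who also need no lower bound. They obtain a primal inequality from the Bishop-Phelps Lemma \cite{bp} and deduce the subdifferential inequality from it. We prove both of their theorems in full.

Throughout, $X$ is a real Banach space and $B_X$ is its closed unit ball. The closed and the open ball with centre $x$ and radius $\eps$ are $B(x;\eps)$ and $B^\circ(x;\eps)$. Given a point $a$ and a non-empty set $A\subset X$, put
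$$
    [a,A]:=\bigcup_{0\le t\le 1}\bigl(a+t(A-a)\bigr),\qquad A_\eps:=A+\eps B_X .
$$
If $f:X\to\Ri$ and $x\in\dom f$, the multidirectional derivative of \cite{HIZ} is
$$
    f^-(x;A):=\liminf_{t\downarrow 0}\frac{\inf f(x+tA)-f(x)}{t}.
$$
The primal inequality, \cite[Theorem 1.1]{HIZ}, reads as follows.

\begin{thm}
\label{thm:primal}
Suppose that $f:X\to\Ri$ is lower semicontinuous, $a\in\dom f$, and $A\subset X$ is non-empty, closed, convex and bounded. For every real $r\le\inf f(A)$ there is $\bar x\in[a,A]$ with
$$
    f(\bar x)\le\max\{f(a),r\}\quad\text{and}\quad f^-(\bar x;A-a)\ge r-f(a).
$$
\end{thm}

The second theorem is stated in \cite{HIZ} for \emph{feasible} subdifferentials, which are defined by six axioms (P1)--(P6). We need only three of them, and we keep their labels.

\begin{df}
\label{def:sub}
Let $\pa$ assign a set $\pa f(x)\subset X^*$ to each lower semicontinuous $f:X\to\Ri$ and each $x\in X$. We call $\pa$ \emph{admissible} if the following hold.

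(P2) Functions which agree near $x$ have the same subdifferential at $x$.

(P3) For a function which is convex and continuous near $x$, the subdifferential at $x$ is that of convex analysis.

(P5) If $g:X\to\R$ is convex and continuous, $\bar x\in\dom f$ minimizes $f+g$ over $X$, and $\eta>0$, then one can find $x,y\in B^\circ(\bar x;\eta)$, $p\in\pa f(x)$ and $q\in\pa g(y)$ with $|f(x)-f(\bar x)|<\eta$ and $\|p+q\|<\eta$.
\end{df}

Every feasible subdifferential is admissible, so the next statement contains \cite[Theorem 1.3]{HIZ}.

\begin{thm}
\label{thm:dual}
Let $f$, $a$ and $A$ be as in Theorem~\ref{thm:primal}, and let $\pa$ be admissible. Suppose that $r\in\R$ satisfies
\begin{equation}
\label{eq:cond}
    r<\sup_{\delta>0}\inf f(A_\delta).
\end{equation}
Then for every $\eps>0$ there are $\xi\in[a,A]_\eps$ and $p\in\pa f(\xi)$ with
$$
    f(\xi)<\max\{f(a),r\}+\eps\quad\text{and}\quad \inf p(A)-p(a)>r-f(a).
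$$
\end{thm}

Most of the work in \cite{HIZ} lies between these two theorems. A bound on the multidirectional derivative controls $f$ only on a cone. To reach a subgradient, the authors penalize by $n$ times the distance to a cone, use Ekeland's principle and the sum rule for each $n$, and show by a limiting argument that the resulting points cannot all lie on the boundary of a localizing ball. This takes place in $X\times\R$, and (P6) serves to return to $X$. They note that (P6) can be avoided by a longer route through \cite{HI}.

The idea of the present proof is to penalize the \emph{exponential} of the function. The exponential is positive, so a variational principle applies to it on the whole space, with one fixed penalty. Taking logarithms then gives an estimate for $f$ on a full neighbourhood of the point found, and the sum rule applies right there. The second variational step, the sequence of penalized problems, the limiting argument and (P6) all disappear.

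The other ingredients are borrowed. The extra real variable comes from \cite{ACL}, as it does in \cite{HIZ}. Lemma~\ref{lem:var} is a variant of Ekeland's principle \cite{Ek}, with the usual proof by nested sets (cf.\ \cite{phelps}). The convex function $g$ of Section~\ref{sec:dual} is, up to sign, a special case of the function $\varphi_K$ of \cite{HI}. The proof of Theorem~\ref{thm:primal} is a condensed form of the argument in \cite{HIZ}.

Section~\ref{sec:primal} contains the proof of Theorem~\ref{thm:primal} and the exact penalization. Section~\ref{sec:dual} turns the latter into a subgradient, and Section~\ref{sec:proof} concludes. The variational lemma is proved in the Appendix, so the proofs rely on none of the works cited.

\section{Primal results}
\label{sec:primal}

From now on $f$, $a$ and $A$ are as in Theorem~\ref{thm:primal}. Define
$$
    D(x,t):=\dist\bigl(x,t(A-a)\bigr)=\inf_{u\in A-a}\|x-tu\|,\qquad x\in X,\ t\ge0,
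$$
and $L:=1+\sup_{u\in A-a}\|u\|$. The function $D$ is positively homogeneous, and it is Lipschitz because $A$ is bounded. Convexity of $A$ gives $t(A-a)+s(A-a)=(t+s)(A-a)$, so $D$ is subadditive, and hence convex. Also, $D(tu,t)=0$ for $u\in A-a$ and $t\ge0$.

The following lemma is Ekeland's principle with $D$ in place of the norm and with $t$ allowed only to increase.

\begin{lem}
\label{lem:var}
Let $\varphi:X\times[0,1]\to[0,+\infty]$ be lower semicontinuous and let $z_0\in\dom\varphi$. Then there is $\bar z=(\bar x,\bar t)\in X\times[0,1]$ such that
\begin{gather}
    \varphi(\bar z)+D(\bar z)\le\varphi(z_0)+D(z_0), \label{eq:var1}\\
    \varphi(\bar z+w)+D(w)>\varphi(\bar z)\quad\text{for all non-zero } w\in X\times[0,1-\bar t\,]. \label{eq:var2}
\end{gather}
\end{lem}

Applied to an indicator function, it gives the primal inequality.

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
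Replacing $f$, $A$ and $r$ by $f(a+\cdot)-f(a)$, $A-a$ and $r-f(a)$, we may assume that $a=0$ and $f(0)=0$. Put $F(x,t):=f(x)-rt$. If $F(tu,t)\ge0$ for all $u\in A$ and $t\in[0,1]$, then $\bar x=0$ has the required properties.

Otherwise $c:=F(z_0)<0$ for some $z_0=(tu,t)$ of this form. Let $\varphi$ be $0$ on the closed set $\{F\le c\}$ and $+\infty$ off it, and take $\bar z=(\bar x,\bar t)$ from Lemma~\ref{lem:var}. By \eqref{eq:var1}, $\varphi(\bar z)=D(\bar z)=0$. Thus $\bar x\in\bar tA\subset[0,A]$, as $A$ is closed, and $f(\bar x)<r\bar t\le\max\{0,r\}$. Since $f\ge r$ on $A$, it follows that $\bar t<1$.

For $u\in A$ and $0<s\le1-\bar t$, inequality \eqref{eq:var2} with $w=(su,s)$ gives $\varphi(\bar z+w)>0$. Hence $F(\bar z+w)>c\ge F(\bar z)$, so $f(\bar x+su)-f(\bar x)>rs$. Therefore $f^-(\bar x;A)\ge r$.
\end{proof}

Applied to an exponential, the lemma gives an estimate in all directions. This is the main step.

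\begin{prop}
\label{prop:exact}
Let $\delta>0$ and $r\in\R$ satisfy $r<\inf f(A_\delta)$, and put $\rho:=r-f(a)$. Then there are $\bar x\in[a,A]_\delta$ with $f(\bar x)\le\max\{f(a),r\}$, and $K,\sigma>0$, such that
\begin{equation}
\label{eq:exact}
    f(\bar x+h)+KD(h,s)-\rho s>f(\bar x)
\end{equation}
for all non-zero $(h,s)\in\sigma B_X\times[0,\sigma]$.
\end{prop}

\begin{proof}
As before, assume that $a=0$ and $f(0)=0$, so that $\rho=r$. Apply Lemma~\ref{lem:var} to
$$
    \varphi(x,t):=\delta\exp\bigl(f(x)-rt\bigr),\qquad z_0:=(0,0),
$$
where $\exp(+\infty)=+\infty$, and put $m:=\varphi(\bar z)$. Inequality \eqref{eq:var1} reads
$$
    m+\dist(\bar x,\bar tA)\le\delta .
$$
Since $m>0$, we have $\bar x\in(\bar tA)_\delta\subset[0,A]_\delta$. Since $m\le\delta$, we have $f(\bar x)\le r\bar t\le\max\{0,r\}$. As $f>r$ on $A_\delta$, these two facts force $\bar t<1$.

Choose $\sigma\in(0,1-\bar t\,]$ so that $D\le m/2$ on $\sigma B_X\times[0,\sigma]$. For non-zero $(h,s)$ in this set, divide \eqref{eq:var2} by $m$ and use that $1-v\ge e^{-2v}$ for $0\le v\le1/2$:
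$$
    \exp\bigl(f(\bar x+h)-f(\bar x)-rs\bigr)>1-\frac{D(h,s)}{m}\ge\exp\Bigl(-\frac{2D(h,s)}{m}\Bigr).
$$
Taking logarithms gives \eqref{eq:exact} with $K=2/m$.
\end{proof}

\section{Duality}
\label{sec:dual}

Minimizing over $s$ in \eqref{eq:exact} leaves a convex penalty on $X$ itself, to which (P5) applies.

\begin{prop}
\label{prop:dual}
Let $\pa$ be admissible. Suppose that $\bar x\in\dom f$, $\rho\in\R$ and $K,\sigma>0$ satisfy \eqref{eq:exact} for all non-zero $(h,s)\in\sigma B_X\times[0,\sigma]$. Then for every $\eta>0$ there are $\xi\in B^\circ(\bar x;\eta)$ and $p\in\pa f(\xi)$ with
$$
    |f(\xi)-f(\bar x)|<\eta\quad\text{and}\quad\inf p(A-a)\ge\rho-L\eta .
$$
\end{prop}

\begin{proof}
For $x\in X$ put
$$
    G(x,s):=KD(x-\bar x,s)-\rho s,\qquad g(x):=\min_{0\le s\le\sigma}G(x,s).
$$
Since $G$ is jointly convex and Lipschitz, the minimum is attained and $g$ is convex and Lipschitz. We have $G(\bar x,0)=0$, while \eqref{eq:exact} with $h=0$ gives $G(\bar x,s)>0$ for $0<s\le\sigma$. Thus $g(\bar x)=0<G(\bar x,\sigma)$. Decreasing $\eta$, we may assume that $\eta<\sigma$ and
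\begin{equation}
\label{eq:end}
    g(y)<G(y,\sigma)\quad\text{for all } y\in B^\circ(\bar x;\eta).
\end{equation}

Let $\widehat f$ be the lower semicontinuous function equal to $f$ on $B(\bar x;\sigma)$ and to $+\infty$ elsewhere. By \eqref{eq:exact}, $\bar x$ minimizes $\widehat f+g$ over $X$. So (P5) and (P2) provide $\xi,y\in B^\circ(\bar x;\eta)$, $p\in\pa\widehat f(\xi)=\pa f(\xi)$ and $q\in\pa g(y)$ with $|f(\xi)-f(\bar x)|<\eta$ and $\|p+q\|<\eta$.

Take $s\in[0,\sigma]$ with $g(y)=G(y,s)$. By \eqref{eq:end}, $\tau:=\sigma-s>0$. For every $u\in A-a$, (P3) and the subadditivity of $D$ give
\begin{align*}
    \tau q(u)\le g(y+\tau u)-g(y)&\le G(y+\tau u,s+\tau)-G(y,s)\\
    &\le KD(\tau u,\tau)-\rho\tau=-\rho\tau .
\end{align*}
Hence $p(u)=-q(u)+(p+q)(u)\ge\rho-L\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}
\label{sec:proof}

The quantity $\inf f(A_\delta)$ can only grow as $\delta$ decreases. So by \eqref{eq:cond} there are $\delta\in(0,\eps/2)$ and $r'\in(r,r+\eps/2)$ with $r'<\inf f(A_\delta)$. Take $\bar x$ from Proposition~\ref{prop:exact}, applied to $\delta$ and $r'$. Then take $\xi$ and $p\in\pa f(\xi)$ from Proposition~\ref{prop:dual}, applied with $\rho=r'-f(a)$ and $0<\eta<\min\{\eps/2,(r'-r)/L\}$. We obtain $\xi\in[a,A]_{\delta+\eta}\subset[a,A]_\eps$,
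$$
    f(\xi)<\max\{f(a),r'\}+\eta<\max\{f(a),r\}+\eps,
$$
and $\inf p(A)-p(a)\ge r'-f(a)-L\eta>r-f(a)$. \qed

\section{Appendix}
\label{sec:appendix}

It remains to prove the variational lemma, for which Cantor's intersection theorem suffices.

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Give $X\times\R$ the norm $\|(x,t)\|:=\|x\|+|t|$. By the triangle inequality, $\|(x,t)\|\le D(x,t)+Lt$ for $t\ge0$. For $z=(x,t)\in\dom\varphi$ put $V(z):=\varphi(z)-Lt\ge-L$ and
$$
    S(z):=\{z'\in X\times[t,1]:\ \varphi(z')+D(z'-z)\le\varphi(z)\}.
$$
This set is closed, contains $z$ and lies in $\dom\varphi$. If $z'=(x',t')\in S(z)$, then $S(z')\subset S(z)$ by the subadditivity of $D$, and
\begin{equation}
\label{eq:V}
    \|z'-z\|\le D(z'-z)+L(t'-t)\le V(z)-V(z').
\end{equation}

Starting from $z_0$, choose $z_{n+1}\in S(z_n)$ with $V(z_{n+1})<\inf V(S(z_n))+2^{-n}$. The sets $S(z_n)$ decrease, and by \eqref{eq:V} every point of $S(z_{n+1})$ is within $2^{-n}$ of $z_{n+1}$. By completeness their intersection is a single point $\bar z$. Since $S(\bar z)\subset S(z_n)$ for all $n$, we get $S(\bar z)=\{\bar z\}$, which is \eqref{eq:var2}. Finally, $\bar z\in S(z_0)$ and $D(\bar z)\le D(\bar z-z_0)+D(z_0)$ give \eqref{eq:var1}.
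\end{proof}

\end{document}
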